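# Sharp Limits on Approximate Unanimity in Market Opinion Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman pool the opinions of risk-averse Bayesians by letting them trade event securities, and prove that equilibrium prices reproduce exact agreement. We determine how far prices can lie from everyone's beliefs when the agents agree only to within $\varepsilon$ on each traded event.

Suppose first that the market has unrestricted size and that every combination of events has positive probability. With logarithmic utility, prices lie within $\sqrt\varepsilon/2$ of the linear opinion pool, and this bound is exact. For a common smooth utility with a finite loss bound and relative risk aversion $\rho>0$, the worst error is asymptotic to $\sqrt{\rho\varepsilon}/2$. Without a loss bound, the worst error is the same for every $\varepsilon>0$.

With $S$ events and $N$ agents, the error is at most $\varepsilon$ times $S^{(1/2+o(1))S\min(N-1,S)}$. The exponent is sharp for every $N\ge2$ and all utilities with negative second derivative at zero. Under exponential utility, a disagreement of the reciprocal order, confined to one agent and one event, can put a price above $0.99$ on an event to which everyone assigns probability $0.01$. As a by-product, the least distance between disjoint 0/1 polytopes in dimension $d$ is $d^{-(1/2+o(1))d}$.

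## 1 Introduction

One of the weakest demands made of an opinion pool is *unanimity*: when the members of a group agree, the pool should agree with them. Pennock and Wellman [1998] prove that a competitive securities market meets this demand. They also show that the market computes the logarithmic or linear opinion pool when utilities are exponential or logarithmic. Those two equivalences concern disjoint events, whereas the unanimity theorem covers overlapping events too. It requires exact agreement, however. We ask how far it extends to approximate agreement.

Imagine a committee of 101 members about to vote on a motion. There is one security for each member's vote, and one more that pays if a certain stock rises. Two bettors with exponential utility are both nearly certain that the margin will be a single vote, and both are 99% sure that the stock will rise. The first thinks it will rise just when the motion passes, and the second just when the motion fails. Their probabilities for any one member voting yes are about 50.5% and 49.5%, so they nearly agree on every traded event. Nevertheless, they bet heavily against each other on the votes. Each expects to win that bet exactly when the stock rises, and so is reluctant to add to his exposure. The stock security clears at 50 cents.

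We find the worst case of this effect in two regimes.

- **Unrestricted size.** For full-support beliefs and a common utility, what matters is whether the utility bounds the loss an agent will risk. If it does, and it is twice differentiable at zero, the error obeys a square-root law with an explicit constant (Propositions 3 and 4). If it does not, approximate agreement gives no guarantee beyond what holds for arbitrary beliefs (Proposition 5). The two utilities studied by Pennock and Wellman fall on opposite sides of this line.
- **Given size.** With $S$ events and $N$ agents, the error is at most a constant times the disagreement, uniformly over beliefs and concave differentiable utilities (Proposition 6). The best constant is $S^{(1/2+o(1))S\min(N-1,S)}$ (Proposition 10). For exponential utility, the same quantity gives the threshold at which the market can overturn a unanimous verdict on an event (Proposition 12).

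Section 2 defines disagreement and error. Section 3 sets up the market and proves two basic lemmas. Sections 4 and 5 treat the two regimes, and Section 6 draws a consequence for 0/1 polytopes. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Unanimity in Opinion Pools

Let $N\ge2$ agents hold beliefs about events $A_1,\dots,A_S$. Write $\mu_i^{(j)}=\Pr_i(A_j)$, and let $p^{(j)}$ be the pooled probability of $A_j$. The *disagreement* and the *error* are

$$
\varepsilon=\max_{h,i}\|\mu_h-\mu_i\|_\infty,\qquad
\delta=\max_j\ \operatorname{dist}\Big(p^{(j)},\ \big[\min_i\mu_i^{(j)},\ \max_i\mu_i^{(j)}\big]\Big).
$$

A pool thus incurs error only by leaving the whole range of opinion on some event. Note that $\delta\le\|\mu_i-p\|_\infty$ for every $i$.

The linear opinion pool (LinOP), a weighted average of the $\mu_i$, always has $\delta=0$. For markets, Proposition 5 of Pennock and Wellman [1998] says that $\varepsilon=0$ implies $\delta=0$. We seek the best bound on $\delta$ in terms of $\varepsilon$.

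## 3 A Securities Market with Overlapping Events

Section 3.1 states the model. Section 3.2 gives a family of examples and a bound on the gains from trade.

### 3.1 Market Setup and Notation

An outcome is a vector $v\in\{0,1\}^S$ recording which events occur. Agent $i$ has a fixed distribution $\pi_i$ over outcomes, with mean $\mu_i$. Beliefs have *full support* if every $\pi_i(v)$ is positive. The events are then logically independent, though they may be strongly correlated, and no security is redundant.

Each utility $u_i$ is concave, differentiable and strictly increasing on $(-b_i,\infty)$, and equals $-\infty$ elsewhere. We call $b_i\in(0,\infty]$ the *loss bound*. It is finite for $\ln(y+b_i)$ and infinite for $-e^{-cy}$.

At prices $p$, a portfolio $x_i\in\mathbb R^S$ pays $Y_i(v)=x_i\cdot(v-p)$. In a *competitive equilibrium*, each $x_i$ maximizes $E_{\pi_i}u_i(Y_i)$, and $\sum_i x_i=0$. By concavity, $x_i$ is optimal exactly when $Y_i>-b_i$ on the support of $\pi_i$ and the risk-neutral distribution $q_i$ has mean $p$:

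$$
q_i(v)=\frac{\pi_i(v)\,u_i'(Y_i(v))}{Z_i},\qquad Z_i=E_{\pi_i}u_i'(Y_i),\qquad E_{q_i}v=p. \tag{1}
$$

In particular, $E_{q_i}Y_i=0$.

This condition can be read backward. Choose prices $p$, portfolios summing to zero with $Y_i>-b_i$, and distributions $q_i$ with mean $p$. They form an equilibrium for the beliefs

$$
\pi_i(v)\ \propto\ q_i(v)/u_i'(Y_i(v)). \tag{2}
$$

### 3.2 General Properties of Equilibrium

We begin with a general version of the committee example.

**Lemma 1 (The committee)** *Let two agents share a utility $u$ with loss bound $b$. Let $k,h_+,h_-$ be positive integers of equal parity with $h_\pm\le k$, and let $0<t<b/k$. Define $\theta$ and $\varphi$ by*

$$
\theta=\frac{h_-}{h_++h_-},\qquad
\frac{\varphi}{1-\varphi}=\frac{\theta}{1-\theta}\cdot\frac{u'(-th_-)}{u'(th_+)}.
$$

*There are equilibria with $S=k+1$ and full-support beliefs whose error and disagreement are arbitrarily close to*

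$$
\delta=\varphi-\theta,\qquad \varepsilon=(\varphi-\theta)(h_++h_-)/k.
$$

**Proof.** Regard the first $k$ events as votes, with margin $\sigma=\sum_{j\le k}(2v^{(j)}-1)$. Take $p=(\frac12,\dots,\frac12,\theta)$ and $x_1=-x_2=(2t,\dots,2t,0)$. Then $Y_1=-Y_2=t\sigma$, and $|Y_i|<b$.

Define $q_1$ as follows. With probability $\theta$, event $A_S$ occurs and the votes are uniform subject to $\sigma=h_+$. Otherwise $A_S$ fails and the votes are uniform subject to $\sigma=-h_-$. Obtain $q_2$ by reversing every vote. Both distributions have mean $p$.

Under $q_i$, agent $i$ gains $th_+$ if $A_S$ occurs and loses $th_-$ otherwise. The beliefs (2) therefore give $\mu_1^{(S)}=\mu_2^{(S)}=\varphi\ge\theta$. For $j\le k$ they give

$$
\mu_1^{(j)}-\tfrac12=\tfrac12-\mu_2^{(j)}=\frac{\varphi h_+-(1-\varphi)h_-}{2k}=\frac{(\varphi-\theta)(h_++h_-)}{2k}.
$$

These yield the stated values. For full support, mix each $q_i$ with a small multiple of the product distribution with mean $p$. The beliefs (2) depend continuously on the mixing weight. □

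When $b$ is finite, we use the following special case. Fix a rational $r\in(0,1)$, take $k$ and $h_+=h_-=rk$ even, and let $t$ increase to $b/k$. The error and disagreement approach

$$
\delta(r)=\frac12\cdot\frac{u'(-br)-u'(br)}{u'(-br)+u'(br)},\qquad \varepsilon(r)=2r\,\delta(r). \tag{3}
$$

Pennock and Wellman prove unanimity by adding up the agents' expected gains. Loss bounds make that argument quantitative.

**Lemma 2 (Small expected gains)** *If beliefs have full support and all loss bounds are finite, then every equilibrium satisfies $\sum_iE_{\pi_i}Y_i\le\varepsilon\sum_ib_i$.*

**Proof.** Let $c=(\frac12,\dots,\frac12)$. By full support,

$$
-b_i<\min_vY_i(v)=x_i\cdot(c-p)-\tfrac12\|x_i\|_1.
$$

Summing over $i$ gives $\sum_i\|x_i\|_1<2\sum_ib_i$. Let $m^{(j)}$ be the midpoint of the range of the $\mu_i^{(j)}$. Since the portfolios sum to zero,

$$
\sum_iE_{\pi_i}Y_i=\sum_ix_i\cdot(\mu_i-m)\le\frac\varepsilon2\sum_i\|x_i\|_1\le\varepsilon\sum_ib_i.\qquad\square
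$$

## 4 Markets of Unrestricted Size

For a utility $u$ and $0<\alpha\le1$, let $\Delta_u(\alpha)$ be the supremum of $\delta$ over all equilibria in which every agent has utility $u$, beliefs have full support, and $\varepsilon\le\alpha$. Both $S$ and $N$ are unrestricted. Each lower bound in this section uses only two agents.

### 4.1 Logarithmic Utility and the LinOP

For disjoint events, logarithmic utility yields the LinOP with weights $\beta_i=b_i/\sum_hb_h$ [Pennock and Wellman, 1998, Proposition 9]. The next result says how much of this equivalence holds for logically independent events.

**Proposition 3 (Logarithmic utility ⇒ approximate LinOP)** *Suppose that $u_i(y)=\ln(y+b_i)$ and that beliefs have full support. In every equilibrium, for every $j$,*

$$
\Big|p^{(j)}-\sum_i\beta_i\mu_i^{(j)}\Big|\le\sqrt{\varepsilon\,p^{(j)}(1-p^{(j)})}\le\frac{\sqrt\varepsilon}{2}.
$$

*Moreover, $\Delta_u(\alpha)=\sqrt\alpha/2$ for logarithmic $u$ and every $0<\alpha\le1$.*

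**Proof.** Since $E_{q_i}Y_i=0$, equation (2) reads $\pi_i=(1+Y_i/b_i)\,q_i$. Hence

$$
\mu_i-p=E_{q_i}[(v-p)Y_i]/b_i,\qquad E_{\pi_i}Y_i=E_{q_i}[Y_i^2]/b_i.
$$

The Cauchy–Schwarz inequality gives

$$
b_i\big(\mu_i^{(j)}-p^{(j)}\big)^2\le p^{(j)}(1-p^{(j)})\,E_{\pi_i}Y_i.
$$

Summing and applying Lemma 2, we get $\sum_i\beta_i(\mu_i^{(j)}-p^{(j)})^2\le\varepsilon p^{(j)}(1-p^{(j)})$. Convexity of the square proves the first claim.

The LinOP lies within the range of opinion, so $\Delta_u(\alpha)\le\sqrt\alpha/2$. Conversely, (3) gives $\delta(r)=r/2$ and $\varepsilon(r)=r^2$. Let $r$ increase to $\sqrt\alpha$. □

### 4.2 Other Utilities

The square root is common to all smooth utilities with a finite loss bound and positive risk aversion.

**Proposition 4 (Finite loss bound ⇒ square-root law)** *Let $u$ have a finite loss bound $b$ and be twice differentiable at $0$. Let $\rho=-b\,u''(0)/u'(0)$ be its relative risk aversion. Then*

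$$
\lim_{\alpha\to0}\frac{\Delta_u(\alpha)}{\sqrt\alpha}=\frac{\sqrt\rho}{2}.
$$

**Proof.** Consider an equilibrium with $\varepsilon\le\alpha$. By Lemma 2, some agent has $E_\pi Y\le\alpha b$; we drop his subscript. Put $g(y)=1-u'(y)/u'(0)$, so that $yg(y)\ge0$. Condition (1) gives $\mu-p=E_\pi[(v-p)g(Y)]$. Taking the inner product with $x$,

$$
E_\pi[Yg(Y)]=E_\pi Y\le\alpha b.
$$

Fix $\rho'>\rho$, and choose $0<h<b$ such that $|g(y)|\le\rho'|y|/b$ for $|y|\le h$. Then

$$
E_\pi[g(Y)^2;\,|Y|\le h]\le\rho'\alpha,\qquad E_\pi[|g(Y)|;\,|Y|>h]\le\alpha b/h.
$$

Let $D=|\mu^{(j)}-p^{(j)}|$. Since $E_\pi(v^{(j)}-p^{(j)})^2\le\frac14+D^2$, Cauchy–Schwarz gives

$$
D\le(\tfrac12+D)\sqrt{\rho'\alpha}+\alpha b/h.
$$

The number $h$ depends only on $u$ and $\rho'$. The upper limit is therefore at most $\sqrt{\rho'}/2$, and we let $\rho'$ decrease to $\rho$.

For the lower limit, assume $\rho>0$. In (3), $\delta(r)\sim\rho r/2$ and $\varepsilon(r)\sim\rho r^2$ as $r\to0$. Fix $0<c<1$ and take rational $r\sim c\sqrt{\alpha/\rho}$. For small $\alpha$ we have $\varepsilon(r)<\alpha$, while $\delta(r)\sim c\sqrt{\rho\alpha}/2$. Let $c$ increase to $1$. □

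**Proposition 5 (No loss bound ⇒ no benefit from agreement)** *Let $u$ have $b=\infty$, and put $\Lambda=\sup u'/\inf u'$. For every $0<\alpha\le1$,*

$$
\Delta_u(\alpha)=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1},
$$

*read as $1$ when $\Lambda=\infty$. In particular, $\Delta_u\equiv1$ for exponential utility.*

**Proof.** By (1), the odds of an event under $q_i$ and under $\pi_i$ differ by a factor of at most $\Lambda$. For finite $\Lambda$, the largest gap between two probabilities so related is

$$
\max_\theta\Big(\frac{\Lambda\theta}{1-\theta+\Lambda\theta}-\theta\Big)=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1},
$$

attained at $\theta=1/(1+\sqrt\Lambda)$. For infinite $\Lambda$ the upper bound is trivial.

For the lower bound, use Lemma 1. Choose even $h_\pm$ so that $\theta$ is close to $1/(1+\sqrt\Lambda)$, or close to $0$ if $\Lambda=\infty$. As $t\to\infty$, the ratio $u'(-th_-)/u'(th_+)$ tends to $\Lambda$. Thus $\varphi-\theta$ can be made as close as desired to the stated value. Since $b=\infty$, we may then take $k$ even and large enough that the disagreement is below $\alpha$. □

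## 5 Markets of a Given Size

We now fix $S$ and $N$, and write

$$
n=\min(N-1,S).
$$

Each $o(1)$ below tends to zero as the dimension grows, uniformly in $N$ and all other parameters. Section 5.1 proves an upper bound. Section 5.2 builds a geometric configuration, and Section 5.3 turns it into markets that match the bound.

### 5.1 An Upper Bound

**Proposition 6 (Approximate unanimity)** *For any beliefs, with or without full support, and any utilities as in Section 3.1, every equilibrium satisfies*

$$
\delta\le(nS)^2(2S)^{nS/2}\,\varepsilon=S^{(1/2+o(1))nS}\,\varepsilon.
$$

**Proof.** If some $x_i=0$, then $\mu_i=p$ by (1), and $\delta=0$. Otherwise, apply Carathéodory's theorem to $\sum_ix_i=0$. After relabeling, we obtain $\sum_{i=1}^{r+1}\lambda_ix_i=0$ with all $\lambda_i>0$ and $1\le r\le n$.

Write $\mu_i-p=\sum_{v,v'}\pi_i(v)q_i(v')(v-v')$, summing over the support of $\pi_i$. Combining the terms $(v,v')$ and $(v',v)$ gives

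$$
\mu_i-p=\frac1{Z_i}\sum_{Y_i(v)>Y_i(v')}\pi_i(v)\pi_i(v')\big[u_i'(Y_i(v'))-u_i'(Y_i(v))\big](v-v').
$$

The coefficients are nonnegative by concavity. By Carathéodory's theorem for cones, $\mu_i-p=D_ic_i$, where $c_i\ge0$ and $D_i$ has at most $S$ columns. Each column lies in $\{0,\pm1\}^S$ and has positive inner product with $x_i$.

Thus $c=(c_1,\dots,c_{r+1})$ lies in the polyhedron

$$
c\ge0,\qquad D_ic_i-D_{i+1}c_{i+1}=\mu_i-\mu_{i+1}\quad(1\le i\le r). \tag{4}
$$

This polyhedron is bounded. Indeed, if $c'\ge0$ solves the homogeneous equations, all the $D_ic_i'$ are equal. Then $\sum_i\lambda_i\,x_i\cdot D_ic_i'=0$, which forces $c'=0$.

At a vertex of (4), the nonzero coordinates solve a nonsingular subsystem of some order $k\le nS$. Its determinant is a nonzero integer. Each row has at most $2S$ nonzero entries, all $\pm1$, so Hadamard's inequality bounds the cofactors by $(2S)^{k/2}$. The right-hand sides have absolute value at most $\varepsilon$. Every vertex therefore has $\|c\|_1\le(nS)^2(2S)^{nS/2}\varepsilon$, and by convexity so does every point of (4). Finally, $\delta\le\|D_1c_1\|_\infty\le\|c\|_1$. □

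### 5.2 Subspaces That Almost Meet

An agent who is nearly certain of a linear relation among the events will bet heavily against prices that violate it. We therefore look for relations that are incompatible, but only barely.

A *near-intersection of size $R$* consists of linear subspaces $L_1,\dots,L_N$ and points $z_i\in L_i$ such that:

- $L_1\cap\dots\cap L_N=\{0\}$;
- $z_2=\dots=z_N$ and $\|z_2\|_\infty\ge R$;
- $z_1$ differs from $z_2$ in only one coordinate, by at most $1$.

Call a subspace *Boolean* if it is spanned by 0/1 vectors. Call $a\in\mathbb Z^m$ *$B$-tame* if the 0/1 vectors $y$ with $|a\cdot y|\le B$ span $\mathbb R^m$. Every integer vector with $\|a\|_\infty\le B$ is $B$-tame, and permutation and concatenation preserve $B$-tameness. Adding an integer vector of sup norm at most $T$ to a $B$-tame vector gives a $(B+mT)$-tame vector.

**Lemma 7 (Tame equations are Boolean)** *Let $B=2^\lambda$, and let $c\in\mathbb Z^{4(\lambda+1)}$ list each of $\pm1,\pm2,\pm4,\dots,\pm2^\lambda$ twice. If $a$ is $B$-tame, then the hyperplane $(a,c)^\perp$ is Boolean.*

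**Proof.** Let $(f,f')$ be orthogonal to every 0/1 vector in the hyperplane. We show that it is a multiple of $(a,c)$. The zero-sum selections $\{2^j,-2^j\}$ and $\{2^j,2^j,-2^{j+1}\}$ from $c$ force $f'=\kappa c$ for some $\kappa$. So $(f-\kappa a,0)$ is also orthogonal to every 0/1 vector in the hyperplane.

Every integer in $[-B,B]$ is a subset sum of $c$. Each 0/1 vector $y$ with $|a\cdot y|\le B$ therefore extends to a 0/1 vector in the hyperplane, and so $(f-\kappa a)\cdot y=0$. These $y$ span $\mathbb R^m$, which gives $f=\kappa a$. □

We use one nonelementary result.

**Theorem [Alon and Vũ, 1997].** *The maximum absolute value of an entry of the inverse of an invertible $m\times m$ 0/1 matrix is $m^{(1/2+o(1))m}$.*

Take the column of such an inverse that contains the largest entry. Negate it if necessary, and round it to the nearest integers. Each row of the original matrix has inner product at most $1+m/2$ in absolute value with the result. For large $m$ we thus obtain an $m$-tame vector $a\in\mathbb Z^m$ with an entry

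$$
M=\|a\|_\infty=m^{(1/2+o(1))m}.
$$

We call it the *seed* of length $m$.

One seed supplies one factor of $M$, but it occupies nearly all the coordinates. The difficulty is to obtain a further factor from almost every additional agent, up to the dimension, using the same coordinates.

**Proposition 8 (Large near-intersections)** *For large $d$ and every $N\ge2$, there is a near-intersection of $N$ Boolean subspaces of $\mathbb R^d$ of size*

$$
R=d^{(1/2-o(1))\,d\min(N-1,d)}.
$$

**Proof.** Put $\lambda=\lceil d/\ln d\rceil$, $B=2^\lambda$, and $m=d-4(\lambda+1)=(1-o(1))d$. By Lemma 7, each $B$-tame vector in $\mathbb Z^m$ gives a Boolean hyperplane of $\mathbb R^d$.

We will declare some of the first $m$ coordinates *live*. One subspace will be the span of the live unit vectors, which is Boolean. Within it, each hyperplane imposes the equation given by the live entries of its tame vector. The seeds used below have length $(1-o(1))d$, so $M=d^{(1/2+o(1))d}$.

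*Case 1: $N-1\le\sqrt d$.* Let $k=N-1$, and make the first $k$ coordinates live. Take the seed of length $m-k$, and append one $-1$ and $k-1$ zeros. For each $i\le k$, permute this vector so that position $i$ holds $-1$, position $i+1$ holds $M$, and the other positions up to $k+1$ hold zero.

On the live subspace, the equations are $z^{(i)}=Mz^{(i+1)}$ for $i<k$, and $z^{(k)}=0$. The intersection is therefore trivial. The point $(M^k,\dots,M,1,0,\dots,0)$ lies in all $k$ hyperplanes, and changing its entry $1$ to $0$ puts it in the live subspace. This gives size $M^k$, as required.

*Case 2: $N-1>\sqrt d$.* Put

$$
\ell=\lceil2\ln^2d\rceil,\qquad k=\min(N,m)-\ell-2,\qquad T=d^3.
$$

Then $k=(1-o(1))\min(N-1,d)$. Make the first $k+1+\ell$ coordinates live, and denote them by $\xi\in\mathbb R^{k+1}$ and $y_1,\dots,y_\ell$. Coordinate $m$ is not live.

We construct $r_1,\dots,r_k\in\mathbb Z^{k+1}$ in order, with three properties.

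(a) The equation $r_i\cdot\xi=0$ comes from a $B$-tame vector, and $\|r_i\|_\infty\le M+T$.

(b) The Euclidean distance from $r_i$ to $F_i=\operatorname{span}(r_1,\dots,r_{i-1})$ is at least $M/d$.

(c) The vectors $r_1,\dots,r_i$ are linearly independent modulo every prime.

*Step 1: properties (a) and (b).* The squared distances of the $k+1$ unit vectors from $F_i$ sum to its codimension. So some unit vector $e_j$ is at distance at least $1/\sqrt d$ from $F_i$.

Take the seed of length $m-\ell-1$ and append $\ell+1$ zeros. Put $\ell$ of these zeros in the $y$ positions. Put $M$ and the last zero in positions $j$ and $m$, in either order, keeping all other entries fixed. The $\xi$-parts of the two arrangements differ by $Me_j$. One of them, say $f$, is therefore at distance at least $M/(2\sqrt d)$ from $F_i$.

Set $r_i=f+s$ with $s\in\{0,\dots,T-1\}^{k+1}$. For large $d$, we have $m+mT\le B$ and $M/(2\sqrt d)-T\sqrt d\ge M/d$. Thus (a) and (b) hold for every such $s$.

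*Step 2: property (c).* Choose $s$ uniformly at random. Call a prime $P$ *bad* if $r_i$ lies in the span of the earlier rows modulo $P$. That span has codimension at least two, so two coordinates of its members are determined by the others. Hence

$$
\Pr(P\text{ is bad})\le(1/P+1/T)^2. \tag{5}
$$

Since $\sum_PP^{-2}<0.46$, the probability that some $P\le T$ is bad is at most $0.46+o(1)$.

Now consider primes above $T$. All minors of our rows have absolute value at most $d!\,(M+T)^d\le d^{d^2}$. A nonzero minor thus has at most $d^2$ prime divisors above $T$. Fix a set $I$ of $i-1$ columns on which the earlier rows have a nonzero minor $D_0$, taking $D_0=1$ if $i=1$. By (5), the probability that some $P>T$ dividing $D_0$ is bad is at most $4d^2/T^2$.

Choose two columns $j_1,j_2\notin I$, and condition on all coordinates of $s$ except these two. The minors of $r_1,\dots,r_i$ on $I\cup\{j_1\}$ and $I\cup\{j_2\}$ have the forms

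$$
D_1=\pm D_0s_{j_1}+\text{const},\qquad D_2=\pm D_0s_{j_2}+\text{const}.
$$

A bad prime divides both. We have $D_1=0$ with probability at most $1/T$. Given $s_{j_1}$ with $D_1\ne0$, at most $d^2$ primes above $T$ divide $D_1$. Each of them that does not divide $D_0$ divides $D_2$ for at most one value of $s_{j_2}$.

Altogether, a bad prime exists with probability at most

$$
0.46+o(1)+4d^2/T^2+(1+d^2)/T<1.
$$

Some $s$ therefore gives (c), which completes the construction of the rows.

*Step 3: removing the common line.* Let $\zeta\in\mathbb Z^{k+1}$ be the vector of signed maximal minors of $r_1,\dots,r_k$. It spans their orthogonal complement. Its Euclidean length is the volume of the parallelepiped they span, so (b) gives $\|\zeta\|_2\ge(M/d)^k$. By (c), its entries have greatest common divisor $1$. Choose an integer vector $g$ with $g\cdot\zeta=1$.

The vector $g-\zeta/\|\zeta\|_2^2$ is a real combination of the $r_i$. By subtracting an integer combination from $g$, we may make all its coefficients at most $\frac12$ in absolute value. Then

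$$
\|g\|_\infty\le1+k(M+T)/2\le d^d<B^{\ell+1}.
$$

Expand $g=\sum_{j=0}^{\ell}B^jg_j$, with integer vectors $g_j$ satisfying $\|g_j\|_\infty<B$. With the convention $y_0=y_{\ell+1}=0$, impose the equations

$$
r_i\cdot\xi=0\quad(1\le i\le k),\qquad\quad g_j\cdot\xi+By_{j+1}-y_j=0\quad(0\le j\le\ell). \tag{6}
$$

The second group has coefficients at most $B$ in absolute value, so it too comes from $B$-tame vectors. Counting the live subspace, we have used $k+\ell+2\le N$ subspaces. Let any remaining ones equal $\mathbb R^d$.

Weighted by $B^j$, the left sides in the second group sum to $g\cdot\xi$. In a solution of (6), $\xi$ is thus a multiple of $\zeta$ with $g\cdot\xi=0$. This forces $\xi=0$ and then $y=0$, so the intersection is trivial.

Finally, set $\xi=\zeta$, and determine $y_\ell,\dots,y_1$ from the equations with $j=\ell,\dots,1$. The resulting point lies in every subspace except the hyperplane for $j=0$. The left side of that equation equals $g\cdot\zeta=1$, so lowering $y_1$ by $1/B$ moves the point into that hyperplane. We have a near-intersection of size $\|\zeta\|_\infty\ge(M/d)^k/\sqrt d$, as required. □

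To obtain probabilities, we move the configuration into a cube. A *0/1 polytope* is the convex hull of a nonempty set of 0/1 vectors.

**Lemma 9 (Centering)** *Suppose that $N$ Boolean subspaces of $\mathbb R^d$ have a near-intersection of size $R>2$. Then in $\mathbb R^{d+1}$ there are:*

*(i) a near-intersection of size $R/2$ whose $N$ subspaces are spanned by $\pm1$ vectors;*

*(ii) 0/1 polytopes $P_1,\dots,P_N$ with empty intersection, and points $w_i\in P_i$, such that $w_2=\dots=w_N$ and $w_1$ differs from $w_2$ in only one coordinate, by at most $1/R$.*

**Proof.** (i) For a 0/1 vector $y$, put $\hat y=\mathbf 1-2(0,y)$, which is a $\pm1$ vector. Let $y_1,\dots,y_r$ be a basis of $L_1$ consisting of 0/1 vectors, and let $\hat L_1=\operatorname{span}(\hat y_1,\dots,\hat y_r)$. For $i\ge2$, let $\hat L_i=\mathbb R\mathbf 1+(\{0\}\times L_i)$. This is spanned by the $\hat y$ with $y\in L_i\cap\{0,1\}^d$.

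If $\sum_hc_h\hat y_h$ lies in every $\hat L_i$, then $\sum_hc_hy_h$ lies in every $L_i$, and so all $c_h$ vanish. The intersection is therefore trivial.

Now write $z_1=\sum_hc_hy_h$, and set $\hat z_i=\frac12(\sum_hc_h)\mathbf 1-(0,z_i)\in\hat L_i$. These points have the required differences. Two coordinates of $\hat z_2$ differ by at least $R$, so $\|\hat z_2\|_\infty\ge R/2$.

(ii) Choose a basis of each $\hat L_i$ consisting of $\pm1$ vectors, with signs chosen so that $\hat z_i$ has nonnegative coefficients. Let $C_i$ be the sum of these coefficients, and let $C=C_{i^*}$ be the largest such sum. Then $C\ge\|\hat z_2\|_\infty\ge R/2$.

Let $P_{i^*}$ be the convex hull of basis $i^*$. For $i\ne i^*$, let $P_i$ be the convex hull of basis $i$ and its negatives. Then $\hat z_i/C\in P_i$ for every $i$. A common point of the $P_i$ would have to be $0$, but $0\notin P_{i^*}$ by linear independence. Apply the map $s\mapsto(\mathbf 1+s)/2$. □

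### 5.3 Equilibrium Prices

We first show that no choice of smooth, strictly risk-averse utilities improves the exponent in Proposition 6.

**Proposition 10 (Sharp amplification)** *Fix $N\ge2$ utilities, each twice differentiable at $0$ with $u_i''(0)<0$. For large $S$, there is an equilibrium with full-support beliefs such that*

$$
\delta\ge S^{(1/2-o(1))nS}\,\varepsilon>0.
$$

**Proof.** Apply Proposition 8 with $d=S-1$, and take $\hat L_i,\hat z_i$ from Lemma 9(i). Describe outcomes by $s=2v-\mathbf 1$, and set every price to $\frac12$.

Let $q_i$ spread mass $1-\eta$ evenly over a $\pm1$ basis of $\hat L_i$ and its negatives, and mass $\eta$ evenly over all outcomes. Then $E_{q_i}s=0$ and

$$
\Gamma_i:=E_{q_i}[ss^\top]=(1-\eta)\Gamma_i^0+\eta I,
$$

where $\Gamma_i^0$ is positive semidefinite with range $\hat L_i$. Define

$$
\tau_i=-u_i'(0)/u_i''(0),\qquad W_i=\tau_i\Gamma_i^{-1},\qquad \bar z=\Big(\sum_iW_i\Big)^{-1}\sum_iW_i\hat z_i.
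$$

As $\eta\to0$, each $W_i\hat z_i$ stays bounded, because $\hat z_i\in\hat L_i$. On the other hand, $\sum_iW_i\succeq\eta^{-1}\sum_i\tau_i\Pi_i$, where $\Pi_i$ is the orthogonal projection onto $\hat L_i^\perp$. The last sum is positive definite, because the $\hat L_i$ intersect trivially. Thus $\bar z\to0$. Fix $\eta>0$ with $\|\bar z\|_\infty\le1$.

For small $t>0$, take $x_i=2tW_i(\hat z_i-\bar z)$. These portfolios sum to zero, and $Y_i=t\,s\cdot W_i(\hat z_i-\bar z)>-b_i$. Define beliefs by (2). Since $u_i'(0)/u_i'(y)=1+y/\tau_i+o(y)$, as $t\to0$ we get

$$
\mu_i-p=\tfrac12E_{\pi_i}s=\frac{t}{2\tau_i}\Gamma_iW_i(\hat z_i-\bar z)+o(t)=\frac t2(\hat z_i-\bar z)+o(t).
$$

Hence $\varepsilon\le t/2+o(t)$ and $\delta\ge(R/2-2)t/2-o(t)$. For large $R$ and small $t$, this gives $\delta>0$ and $\delta\ge R\varepsilon/4$. Proposition 6 then shows that $\varepsilon>0$. □

The errors in Proposition 10 are large relative to $\varepsilon$, but small in absolute terms. For logarithmic utility they must be small, by Proposition 3. For exponential utility they need not be.

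**Lemma 11 (Mutual veto)** *Let every $u_i$ be bounded above with $b_i=\infty$, and let $0<\gamma<\frac12$. Let $P_1,\dots,P_N\subset\mathbb R^{S-1}$ be 0/1 polytopes with empty intersection, and let $w_i\in P_i$. Then there are full-support beliefs and a number $0<\kappa<1$ such that*

$$
\Pr_i(A_S)=\gamma,\qquad \mu_i-\mu_h=\kappa\,(w_i-w_h,\,0)\qquad\text{for all }h,i.
$$

*For these beliefs an equilibrium exists, and every equilibrium has $p^{(S)}>1-\gamma$.*

**Proof.** Let $v^*=(0,\dots,0,1)$. Let $\nu_i$ be a distribution on the vertices of $P_i\times\{0\}$ with mean $(w_i,0)$. Let $\nu$ have full support and $\nu(A_S)=\gamma$. For $0<\eta\le\frac12$, set

$$
\pi_i=(1-\eta)\big[(1-\gamma)\nu_i+\gamma1_{v^*}\big]+\eta\nu.
$$

These beliefs have the stated means. Normalize so that $u_i(0)=0$ and $u_i\le1$. Since $u_i(y)\le u_i'(0)y$, any portfolio at least as good as no trade satisfies

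$$
Y_i(v)\ge-\frac1{u_i'(0)\,\pi_i(v)}\qquad\text{for every }v. \tag{7}
$$

*Existence.* Fix $\eta$, and let $-C$ be the least of the bounds in (7). Restrict portfolios to $\|x_i\|_\infty\le NC+1$. Kakutani's theorem gives $(p,x_1,\dots,x_N)$ such that each $x_i$ is optimal in this box and $p$ maximizes $p\cdot\sum_ix_i$ over $[0,1]^S$.

Then $\sum_iY_i(v)\le0$ for every $v$, so $-C\le Y_i\le(N-1)C$. It follows that $\|x_i\|_1=\max Y_i-\min Y_i\le NC$. The restriction is slack, and (1) holds. By full support, $p$ is interior to the cube, which forces $\sum_ix_i=0$.

*Prices.* Consider any equilibrium. Since $\pi_i(v^*)\ge\gamma/2$, inequality (7) bounds the $Y_i(v^*)$ below, uniformly in $\eta$. They sum to zero, so they are also uniformly bounded above. Therefore $Z_i\ge(\gamma/2)u_i'(Y_i(v^*))\ge Z$, for some $Z>0$ independent of $\eta$ and of the equilibrium.

For $y\ge0$, concavity gives $yu_i'(y)\le u_i(y)\le1$. Thus $E_{q_i}Y_i^+\le1/Z$. Since $E_{q_i}Y_i=0$, also $E_{q_i}Y_i^-\le1/Z$.

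Let $O_i$ consist of all outcomes other than $v^*$ and the vertices of $P_i\times\{0\}$, so that $\pi_i(O_i)\le\eta$. For any $H>0$, splitting according to whether $Y_i<-H$ gives

$$
q_i(O_i)\le\frac1{ZH}+\frac{\eta\,u_i'(-H)}{Z}.
$$

Hence $q_i(O_i)\to0$ as $\eta\to0$, uniformly over equilibria.

Any limit point of equilibrium prices therefore lies in the pyramid with base $P_i\times\{0\}$ and apex $v^*$, for every $i$. These pyramids share only their apex: another common point, projected from $v^*$, would give a common point of the $P_i$. So all equilibrium prices converge to $v^*$. Take $\eta$ small enough. □

**Proposition 12 (Reversal)** *Fix $0<\gamma<\frac12$ and $N\ge2$ utilities that are bounded above and have no finite loss bound, for example exponential utilities. For large $S$, there are full-support beliefs such that:*

1. *every agent assigns probability $\gamma$ to $A_S$;*
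2. *the agents agree exactly on every traded event, except that agent 1 differs on one event by at most $S^{-(1/2-o(1))nS}$;*
3. *an equilibrium exists, and every equilibrium prices $A_S$ above $1-\gamma$.*

**Proof.** Apply Proposition 8 with $d=S-2$, then Lemma 9(ii), then Lemma 11. □

By Proposition 6, any such reversal requires $\varepsilon\ge(1-2\gamma)S^{-(1/2+o(1))nS}$. For fixed $\gamma$, the exponent in Proposition 12 is thus the best possible.

## 6 Kissing Polytopes

Let $\kappa(d,N)$ be the least value of $\max_{h,i}\|w_h-w_i\|_\infty$ over points $w_i\in P_i$, where $P_1,\dots,P_N\subset\mathbb R^d$ range over 0/1 polytopes with empty intersection.

For $N=2$, this is the *kissing distance* of Deza *et al.* [2024], up to a factor $\sqrt d$ from the choice of norm. Their Theorem 3.1 gives an upper bound of the form $2^{-\Theta(d)}$. Deza and Pournin [2026] prove the Euclidean lower bound $d^{-d/2}$. We close this gap in the exponent, and do so for every $N$.

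**Proposition 13 (Kissing distance of $N$ polytopes)** *Uniformly in $N\ge2$,*

$$
\kappa(d,N)=d^{-(1/2+o(1))\,d\min(N-1,d)}.
$$

**Proof.** Proposition 8 in dimension $d-1$ and Lemma 9(ii) give the upper bound. For the lower bound, apply Lemma 11 to any admissible polytopes and points, with exponential utilities, $\gamma=\frac14$ and $S=d+1$. The resulting equilibrium has $\delta\ge\frac12$ and $\varepsilon\le\max_{h,i}\|w_h-w_i\|_\infty$. Now apply Proposition 6. □

## 7 Related Work

The model, exact unanimity, and the formulas for disjoint events are from Pennock and Wellman [1998]. They credit Nau and McCardle [1991] for the description of equilibrium by risk-neutral probabilities. Beygelzimer *et al.* [2012] study the wealth-weighted price of a single event under logarithmic utility. Proposition 3 gives a sharp approximate form of that formula for many correlated events.

For general securities, Abernethy *et al.* [2014] and Dudík *et al.* [2017] analyze traders with exponential utility whose beliefs lie in one exponential family, with the securities as sufficient statistics. Prices then correspond to an average of natural parameters, and Dudík *et al.* bound the resulting forecast error. In that model, an agent's probabilities for the traded events determine his whole distribution. Propositions 5 and 12 show what can happen without this restriction.

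It is known that disagreement about correlations can move prices outside the range of opinion. In the mean-variance market of Lintner [1969], the consensus is a matrix-weighted average of individual means. Chamberlain and Leamer [1976] study how widely such averages can vary, and He and Shi [2012] analyze spillovers of disagreement between two assets. The vector $\bar z$ in Proposition 10 is such an average. Our contribution is the sharp size of the effect for event securities, for which we know of no earlier bounds. The mechanism of Lemma 11, in which experts rule out one another's favored outcomes and leave only an unlikely one, goes back to the example of Zadeh [1984] concerning Dempster's rule.

The vertex argument in Proposition 6 is in the tradition of the error bound of Hoffman [1952]. The seed in Section 5.2 comes from Alon and Vũ [1997], who built on Håstad [1994] to answer a question of Graham and Sloane [1984]. Alon and Vũ also determine the order of the least distance between a vertex of a 0/1 simplex and the affine hull of the opposite facet. The case $N=2$ of Proposition 13 needs only a short step beyond their theorem. The main new work is the reuse of coordinates across many subspaces. Step 2 of that construction uses a familiar idea, that random integer vectors tend to be independent modulo all primes; see Elizalde and Woods [2007].

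## 8 Conclusion

We have determined how far the unanimity property of a market opinion pool extends to approximate agreement. With full-support beliefs, logarithmic traders keep prices within $\sqrt\varepsilon/2$ of the LinOP in markets of every size, and this bound is exact. Exponential traders offer no guarantee that is independent of size. For $S$ events and $N$ agents, the worst amplification of disagreement is $S^{(1/2+o(1))S\min(N-1,S)}$.

Our examples assume competitive agents with fixed beliefs, who assign very small probabilities to most outcomes. It would be useful to know the sharp bounds when each event remains substantially uncertain given all the others. Another question is how many additional securities are needed to expose the disagreements that our examples conceal.

## References

[Abernethy *et al.*, 2014] Jacob Abernethy, Sindhu Kutty, Sébastien Lahaie, and Rahul Sami. Information aggregation in exponential family markets. In *ACM Conference on Economics and Computation*, 2014.

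[Alon and Vũ, 1997] Noga Alon and Văn H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[Beygelzimer *et al.*, 2012] Alina Beygelzimer, John Langford, and David M. Pennock. Learning performance of prediction markets with Kelly bettors. arXiv:1201.6655, 2012.

[Chamberlain and Leamer, 1976] Gary Chamberlain and Edward E. Leamer. Matrix weighted averages and posterior bounds. *Journal of the Royal Statistical Society, Series B*, 38(1):73–84, 1976.

[Deza *et al.*, 2024] Antoine Deza, Shmuel Onn, Sebastian Pokutta, and Lionel Pournin. Kissing polytopes. *SIAM Journal on Discrete Mathematics*, 38(4):2643–2664, 2024.

[Deza and Pournin, 2026] Antoine Deza and Lionel Pournin. Flat simplices and kissing polytopes. arXiv:2601.03183, 2026.

[Dudík *et al.*, 2017] Miroslav Dudík, Sébastien Lahaie, Ryan Rogers, and Jennifer Wortman Vaughan. A decomposition of forecast error in prediction markets. arXiv:1702.07810, 2017.

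[Elizalde and Woods, 2007] Sergi Elizalde and Kevin Woods. The probability of choosing primitive sets. *Journal of Number Theory*, 125(1):39–49, 2007.

[Graham and Sloane, 1984] Ronald L. Graham and Neil J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra and its Applications*, 62:113–137, 1984.

[Håstad, 1994] Johan Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[He and Shi, 2012] Xue-Zhong He and Lei Shi. Disagreement, correlation and asset prices. *Economics Letters*, 116(3):512–515, 2012.

[Hoffman, 1952] Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[Lintner, 1969] John Lintner. The aggregation of investor's diverse judgments and preferences in purely competitive security markets. *Journal of Financial and Quantitative Analysis*, 4(4):347–400, 1969.

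[Nau and McCardle, 1991] Robert F. Nau and Kevin F. McCardle. Arbitrage, rationality, and equilibrium. *Theory and Decision*, 31:199–240, 1991.

[Pennock and Wellman, 1998] David M. Pennock and Michael P. Wellman. A market framework for pooling opinions. Technical report, University of Michigan AI Laboratory, March 1998.

[Zadeh, 1984] Lotfi A. Zadeh. Review of *A Mathematical Theory of Evidence*. *AI Magazine*, 5(3):81–83, 1984.
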